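# Almost convexity of sums of connected sets and a dimension-free bound on the duality gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study separable nonconvex problems whose blocks are coupled by $m$ constraints, which may be nonlinear equations. Each block has bounded cost and can change the constraint vector by at most $1$ in the $\ell_1$-norm. Some blocks have path-connected, or compact and connected, ranges, and $Z$ denotes the convex hull of the sum of these ranges. We assume that, after convexification, these blocks can compensate every perturbation in $\alpha(Z-Z)+[-R,R]^m$. If $R>3+2/\alpha$, then the problem has an exactly feasible point, and its Lagrange duality gap is at most the fraction $(3+2/\alpha)/R$ of the total oscillation of the cost. The threshold and the fraction depend neither on $m$ nor on the number of blocks. For $\alpha\le 1/8$ both are optimal up to absolute factors. We give applications to sparse nonlinear systems of arbitrary size and to spherical designs.

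**Keywords.** almost convex sets, separable optimization, duality gap, Shapley–Folkman lemma, Beck–Fiala rounding, spherical designs

**AMS subject classification (2020).** 49N15, 52A20, 65D32, 90C26

## 1 Introduction

A set is *almost convex* if its closure is convex and the set contains the relative interior of that closure. Boţ, Kassay and Wanka [8] showed that this property of epigraphs can replace convexity in the perturbation approach to duality. They also pointed out a limitation: a lower semicontinuous almost convex function is convex. This leaves open what remains of the theory for nonconvex problems with continuous data.

Their first example suggests where to look. It is the unit square with the irrational points of one side removed. This is exactly the set of all finite averages of points on the other three sides (see Section 4.3). Almost convexity thus arises from adding many connected sets, and such sums are the constraint ranges of separable problems
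$$\inf\Big\{\sum_{i=1}^N f_i(x_i):\ x_i\in X_i,\ \sum_{i=1}^N g_i(x_i)\in C\Big\},\qquad C\subseteq\mathbb R^m .$$
We ask how close a finite problem of this kind is to an almost convex one, especially when $m$ grows with $N$, as it does in network models.

The classical tool is the Shapley–Folkman lemma ([17]). Aubin and Ekeland [1] derived from it a duality gap of order $m$; see [5], [10], [11], [14] and [18] for refinements. Such estimates rely on affine constraints over convex domains, on inequalities, or on tolerating a violation of the constraints. For nonconvex domains, [19] and [11] restore feasibility by tightening the inequalities by an amount that is in general proportional to $m$. An equation cannot be tightened, and a set can be close to its convex hull without containing a prescribed point.

Exact results are known in the theory of averaging sets. Seymour and Zaslavsky [16] proved that the averages of a path-connected set fill the relative interior of its convex hull. Kane [12] showed that any number of summands above $(m-1)(K+1)$ suffices, where $K$ measures the asymmetry of the hull about the target. Interior points of sums of continua are studied in [2]. Like the Shapley–Folkman lemma, Kane's argument gives up control of about $m$ summands. This is too costly when each constraint involves only a bounded number of blocks. For spherical designs, Bondarenko, Radchenko and Viazovska [6], [7] avoided the loss by using the geometry of the sphere.

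We show that the dependence on $m$ can be removed for general connected blocks. Suppose that $C$ is almost convex, that the $f_i$ are bounded, and that the sets $g_i(X_i)$ are path-connected with $\ell_1$-diameter at most $1$. Put $Z=\sum_i \operatorname{conv}g_i(X_i)$. The generalized Slater condition of [8] corresponds to $0\in\operatorname{ri}(Z-C)$, and we use the quantitative form
$$\alpha(Z-Z)+[-R,R]^m\subseteq \operatorname{cl}(Z-C).$$
If $\alpha>0$ and $R>3+2/\alpha$, then the problem is feasible and its duality gap is at most
$$\frac{3+2/\alpha}{R}\sum_{i=1}^N(\sup f_i-\inf f_i).$$
Further blocks of diameter at most $1$, for instance integer ones, are allowed if the connected blocks supply the margin. Behind this estimate is a form of almost convexity. When $C=\{p\}$, the sum of the connected sets contains the image of $\operatorname{cl}Z$ under every homothety with center $p$ and nonnegative ratio below $1-(3+2/\alpha)/R$.

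The new step in the proof is to let each block ignore those components of the multiplier that are small on its own scale. The blocks that escape control can then be counted scale by scale. Their total effect is bounded by a constant times the $\ell_1$-norm of the multiplier, instead of $m$ times its largest component. For inequalities alone, a dimension-free estimate already follows from tightening and Beck–Fiala rounding [4], so the main case of interest is that of equations. Our proof uses Brouwer's theorem, and we do not claim an efficient algorithm.

Section 2 prepares the tools. Section 3 contains the main theorems and the examples that show their sharpness. Section 4 treats sparse equations, spherical designs with nodes in prescribed connected cells, and almost convex value functions.

## 2 Sums of connected sets: basic tools

Throughout, $B=[-1,1]^m$, and $\operatorname{osc}f=\sup f-\inf f$. Diameters of subsets of $\mathbb R^m$ refer to the $\ell_1$-norm. A *mixture* on a set is a finitely supported probability measure on it. For a nonempty almost convex set $C$, the set $\operatorname{ri}C$ is convex and dense in $C$ ([8, Lemma 2.1]).

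**Definition 2.1** *A nonempty set $A\subseteq\mathbb R^m$ is continuum-connected if any two of its points lie in a compact connected subset of $A$.*

Path-connected sets and compact connected sets have this property. Every finite subset of such a set lies in a compact connected subset of it.

### 2.1 Rounding and a fixed point lemma

The first lemma is the Beck–Fiala argument [4] for blocks with several options; compare [3] and [13]. We include the short proof.

**Lemma 2.1** *For $i=1,\dots,N$, let $f_i:X_i\to\mathbb R$, let $g_i:X_i\to\mathbb R^m$ have range of diameter at most $1$, and let $\mu_i$ be a mixture on $X_i$. Then there are $x_i\in X_i$ with*
$$\sum_i f_i(x_i)\le\sum_i\int f_i\,d\mu_i,\qquad \Big\|\sum_i g_i(x_i)-\sum_i\int g_i\,d\mu_i\Big\|_\infty\le1 .$$

**Proof:** Let $S_i$ be the support of $\mu_i$, and put $e=\sum_i(|S_i|-1)$. Let $o_j$ be the sum over $i$ of the oscillations on $S_i$ of the $j$-th component of $g_i$. Comparing all points of $S_i$ with one fixed point of $S_i$ gives $\sum_jo_j\le e$. Call $j$ active if $o_j>1$.

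If $e>0$, fewer than $e$ indices are active. The variations of the weights that preserve the total mass of each $\mu_i$ form a space of dimension $e$. Hence some nonzero variation preserves all active components of $\sum_i\int g_i\,d\mu_i$. Choose its sign so that the cost does not increase, and follow it until a weight vanishes. Repeat until $e=0$.

The $j$-th component is unchanged until $j$ first becomes inactive. Afterwards it changes by at most $1$ in total, because the supports only shrink. ■

The next lemma is the only place where connectedness is used. Joining finitely many points to a base point and then applying a topological argument is an idea taken from Kane [12].

**Lemma 2.2** *Let $U\subseteq\mathbb R^m$ be a closed Euclidean ball centered at $0$, and let $Q\subseteq\mathbb R^m$ be nonempty, compact and convex. For $i=1,\dots,n$, let $K_i\subseteq\mathbb R^m$ be nonempty, compact and connected, let $O_i\subseteq\mathbb R^m$ be open, and let $d_i:O_i\to K_i$ be locally constant with finitely many values. Then there are $u\in U$, $s\in Q$ and $a_i\in K_i$ such that*

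*(i) $a_i=d_i(u)$ whenever $u\in O_i$;*

*(ii) $u^Ts=\min_{s'\in Q}u^Ts'$;*

*(iii) $u^T\sum_ia_i\le u^Ts$, and $\sum_ia_i=s$ if $u\in\operatorname{int}U$.*

**Proof:** Fix $b_i\in K_i$ and $k\in\mathbb N$. The open $1/k$-neighborhood of $K_i$ is connected, hence path-connected. For each value $a$ of $d_i$, choose in it a path $\pi_{i,a}$, defined on $[0,1]$, from $b_i$ to $a$. Put
$$d_i^k(u)=\pi_{i,d_i(u)}\big(\min\{1,\,k\operatorname{dist}(u,\mathbb R^m\setminus O_i)\}\big)\qquad(u\in O_i),$$
and $d_i^k(u)=b_i$ for $u\notin O_i$. The distance to the empty set is $+\infty$. The map $d_i^k$ is continuous, since $d_i$ is locally constant and the finitely many paths all start at $b_i$.

Let $\operatorname{Pr}_U$ and $\operatorname{Pr}_Q$ be the Euclidean projections. By Brouwer's theorem, the map
$$(u,s)\mapsto\Big(\operatorname{Pr}_U\big(u+s-\textstyle\sum_id_i^k(u)\big),\ \operatorname{Pr}_Q(s-u)\Big)$$
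has a fixed point $(u^k,s^k)\in U\times Q$. Along a subsequence, $u^k\to u$, $s^k\to s$ and $d_i^k(u^k)\to a_i\in K_i$. If $u\in O_i$, then $d_i^k(u^k)=d_i(u)$ for large $k$, which gives (i).

The variational inequalities for the two projections pass to the limit. They give (ii) and
$$(u'-u)^T\Big(s-\sum_ia_i\Big)\le0\qquad\forall\,u'\in U .$$
This implies (iii). ■

### 2.2 Thresholded multipliers

Let $A_1,\dots,A_n\subseteq\mathbb R^m$ be nonempty sets of diameter at most $1$. Their widths
$$w_i(u)=\sup\{u^T(a-a'):a,a'\in A_i\}$$
are seminorms with $w_i(u)\le\|u\|_\infty$. For $\tau\ge0$, let $S_\tau$ be the soft thresholding operator familiar from statistics,
$$(S_\tau u)_j=\operatorname{sign}(u_j)\max\{|u_j|-\tau,0\}.$$
Let $u^{[t]}$ be obtained from $u$ by setting to zero all components with $|u_j|\le t$. We fix $\kappa>1$ and let each block determine its own threshold.

**Lemma 2.3** *For each $i$ and each $u\in\mathbb R^m$, the equation $\kappa\tau=w_i(S_\tau u)$ has a unique solution $\tau=\tau_i(u)\ge0$. With $v_i(u)=S_{\tau_i(u)}u$, the following statements hold.*

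*(i) The maps $\tau_i$ and $v_i$ are Lipschitz.*

*(ii) $w_i(u-v_i(u))\le\tau_i(u)$ and $(\kappa-1)\tau_i(u)\le w_i(u)\le(\kappa+1)\tau_i(u)$.*

*(iii) If $0<t\le\tau_i(u)$, then $\tau_i(u^{[t]})=\tau_i(u)$ and $v_i(u^{[t]})=v_i(u)$.*

**Proof:** We have $\|S_\tau u-S_{\tau'}u'\|_\infty\le|\tau-\tau'|+\|u-u'\|_\infty$. Thus $\tau\mapsto w_i(S_\tau u)/\kappa$ is a contraction of $[0,\infty)$ and has a unique fixed point. The same inequality gives $(\kappa-1)|\tau_i(u)-\tau_i(u')|\le\|u-u'\|_\infty$, and (i) follows.

Statement (ii) follows from $\|u-v_i(u)\|_\infty\le\tau_i(u)$ and $w_i(v_i(u))=\kappa\tau_i(u)$. Finally, $S_\tau u^{[t]}=S_\tau u$ for $\tau\ge t$, so (iii) follows from uniqueness. ■

Now let $F_i\subseteq A_i$ be finite and let $z_i\in F_i$. Given real numbers $\beta_{i,a}$ for $a\in F_i\setminus\{z_i\}$, define the *scores*
$$\sigma_{i,z_i}(u)=0,\qquad \sigma_{i,a}(u)=v_i(u)^T(a-z_i)-\tau_i(u)-\beta_{i,a}\quad(a\ne z_i). \tag{1}$$
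Let $T(u)$ be the set of indices $i$ for which $\max_{a\in F_i}\sigma_{i,a}(u)$ is attained more than once. A standard general position argument bounds the number of these ties by $m$. The thresholds give a weighted bound in which $m$ does not appear.

**Lemma 2.4** *For almost every $\beta=(\beta_{i,a})$ one has*
$$\sum_{i\in T(u)}\tau_i(u)\le\|u\|_1\qquad\forall\,u\in\mathbb R^m. \tag{2}$$

**Proof:** Put $\beta_{i,z_i}=0$, and let $\sigma^0_{i,a}$ denote the scores for $\beta=0$. Fix $J\subseteq\{1,\dots,m\}$ and $I\subseteq\{1,\dots,n\}$ with $|I|>|J|$. For each $i\in I$, fix distinct points $a_i,a_i'\in F_i$. The map
$$u\mapsto\big(\sigma^0_{i,a_i}(u)-\sigma^0_{i,a_i'}(u)\big)_{i\in I}$$
is Lipschitz. It therefore sends the vectors supported in $J$ to a null set of $\mathbb R^I$. The linear map $\beta\mapsto(\beta_{i,a_i}-\beta_{i,a_i'})_{i\in I}$ is onto, so its value avoids this null set for almost every $\beta$.

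There are finitely many such choices. Hence, for almost every $\beta$,
$$|T(u)|\le|\{j:u_j\ne0\}|\qquad\forall\,u\in\mathbb R^m .$$
Fix such a $\beta$, a vector $u$ and a number $t>0$. If $i\in T(u)$ and $\tau_i(u)\ge t$, then $i\in T(u^{[t]})$ by Lemma 2.3 (iii). Consequently
$$|\{i\in T(u):\tau_i(u)\ge t\}|\le|\{j:|u_j|>t\}| .$$
Integration over $t\in(0,\infty)$ gives (2). ■

## 3 Exact feasibility and the duality gap

### 3.1 A line segment principle

An almost convex set contains $(1-\theta)z+\theta p$ whenever $z$ lies in its closure, $p$ lies in its relative interior and $0<\theta\le1$ ([8, Lemma 2.2]). For sums of connected sets we prove such a statement when $\theta$ is not too small. Moreover, moving the fraction $\theta$ of the way requires changing only the fraction $\theta$ of the summands.

**Theorem 3.1** *Let $A_1,\dots,A_n\subseteq\mathbb R^m$ be continuum-connected sets of diameter at most $1$, and put $Z=\sum_i\operatorname{conv}A_i$. Let $C\subseteq\mathbb R^m$ be convex, and let $\alpha,R>0$ satisfy*
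$$\alpha(Z-Z)+RB\subseteq\operatorname{cl}(Z-C). \tag{3}$$
*Let $z_i\in A_i$, $z=\sum_iz_i$, $0<\theta\le1$, and let $r\in\mathbb R^m$ satisfy*
$$\|r\|_\infty<\theta R-2-2/\alpha .$$
*Then for any weights $c_1,\dots,c_n\ge0$ there are $a_i\in A_i$ such that*
$$\sum_ia_i\in(1-\theta)z+\theta C+r,\qquad \sum_{i:\,a_i\ne z_i}c_i\le\theta\sum_ic_i .$$

**Proof:** Put $\kappa=1+2/\alpha$. Choose $R'\in(0,R)$ such that
$$\lambda=\theta R'-\kappa-1-\|r\|_\infty>0 .$$
Write $c(I)=\sum_{i\in I}c_i$ and $\bar c=\sum_ic_i$. Choose $\eta>0$ so small that, for each of the finitely many index sets $I$,
$$c(I)\le\theta(\bar c+n\eta)\quad\Longrightarrow\quad c(I)\le\theta\bar c. \tag{4}$$

*Step 1: reduction to finite sets.* In terms of support functions, (3) is equivalent to
$$\sum_i\sup_{a\in A_i}u^Ta-\inf_{s\in C}u^Ts\ \ge\ \alpha\sum_iw_i(u)+R\|u\|_1\qquad\forall\,u\in\mathbb R^m. \tag{5}$$
So for each unit vector $u$ there are $a_i\in A_i$ and $s\in C$ with
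$$u^T\Big(\sum_ia_i-s\Big)>\alpha\sum_iw_i(u)+R'\|u\|_1 .$$
The same points serve in a neighborhood of $u$. By compactness and homogeneity, there are finite sets $F_i\subseteq A_i$ containing $z_i$, and a polytope $C'\subseteq C$, such that
$$\min_{s\in C'}u^T(s-z)\le\sum_i\big(\gamma_i(u)-\alpha w_i(u)\big)-R'\|u\|_1\qquad\forall\,u\in\mathbb R^m, \tag{6}$$
where $\gamma_i(u)=\max_{a\in F_i}u^T(a-z_i)$. Choose compact connected sets $K_i$ with $F_i\subseteq K_i\subseteq A_i$.

*Step 2: the fixed point.* By Lemma 2.4, we can choose $\beta_{i,a}\in(c_i,c_i+\eta)$ so that (2) holds. By Lemma 2.3 (ii) we have $2\tau_i\le\alpha w_i$, and the scores (1) satisfy
$$\sigma_{i,a}(u)\ge u^T(a-z_i)-\alpha w_i(u)-c_i-\eta\qquad(a\in F_i), \tag{7}$$
$$\sigma_{i,a}(u)\le u^T(a-z_i)-c_i\qquad(a\in F_i\setminus\{z_i\}). \tag{8}$$
The set $O_i=\{u:i\notin T(u)\}$ is open. On it, the point $d_i(u)\in F_i$ of maximal score is locally constant. Apply Lemma 2.2 with
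$$Q=(1-\theta)z+\theta C'+r$$
and with a ball $U$ of radius greater than $\theta(\bar c+n\eta)/\lambda$. We obtain $u$, $s$ and $a_i$. From now on we omit the argument $u$, and we put
$$G_i=u^T(a_i-z_i),\qquad G=\sum_iG_i,\qquad I=T\cup\{i:a_i\ne z_i\}.$$
Statements (ii) and (iii) of Lemma 2.2, together with (6), give
$$G\le u^T(s-z)\le\theta\sum_i(\gamma_i-\alpha w_i)-\big(\theta R'-\|r\|_\infty\big)\|u\|_1. \tag{9}$$

*Step 3: two lower bounds for $G$.* Let $\sigma_i^*$ be the maximal score of block $i$. By (1) and (7),
$$\sigma_i^*\ge\max\{0,\ \gamma_i-\alpha w_i-c_i-\eta\}.$$
There are three cases.

- If $i\notin I$, then $a_i=z_i$ has the maximal score. Hence $G_i=\sigma_i^*=0$, and $G_i\ge\gamma_i-\alpha w_i-c_i-\eta$.
- If $i\in I\setminus T$, then $a_i\ne z_i$ has the maximal score. By (8), $G_i\ge\sigma_i^*+c_i\ge\max\{c_i,\ \gamma_i-\alpha w_i-\eta\}$.
- If $i\in T$, then some point other than $z_i$ has the maximal score, so $\gamma_i\ge c_i$ by (8). Since $a_i\in A_i$, we also have $G_i\ge\gamma_i-w_i\ge\gamma_i-(\kappa+1)\tau_i$.

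Summing over $i$ and using (2), we obtain
$$G\ge c(I)-(\kappa+1)\|u\|_1, \tag{10}$$
$$G\ge\sum_i(\gamma_i-\alpha w_i)-\big(\bar c-c(I)\big)-n\eta-(\kappa+1)\|u\|_1. \tag{11}$$

*Step 4: conclusion.* Multiply (10) by $1-\theta$ and (11) by $\theta$, add, and compare with (9). The result is
$$c(I)+\lambda\|u\|_1\le\theta(\bar c+n\eta).$$
Since $\|u\|_2\le\|u\|_1$, the point $u$ is interior to $U$. Therefore $\sum_ia_i=s\in Q$. Finally, (4) gives $c(I)\le\theta\bar c$. ■

**Corollary 3.1** *Let $A_i$ and $Z$ be as in Theorem 3.1, and suppose that $p+\alpha(Z-Z)+RB\subseteq\operatorname{cl}Z$ with $\alpha,R>0$. If $(3+2/\alpha)/R<\theta\le1$, then*
$$(1-\theta)\operatorname{cl}Z+\theta p\subseteq\operatorname{int}(A_1+\dots+A_n).$$

**Proof:** Put $\varepsilon=\theta R-3-2/\alpha>0$. For $y\in Z$, Lemma 2.1 gives $z\in\sum_iA_i$ with $\|y-z\|_\infty\le1$. Apply Theorem 3.1 with $C=\{p\}$ and $r=(1-\theta)(y-z)+e$, where $\|e\|_\infty<\varepsilon$. It shows that $\sum_iA_i$ contains the open $\varepsilon$-neighborhood of $(1-\theta)Z+\theta p$. ■

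### 3.2 The duality gap

For $i=1,\dots,N$, let $X_i$ be a nonempty set, let $f_i:X_i\to\mathbb R$ be bounded, and let $g_i:X_i\to\mathbb R^m$. Let $C\subseteq\mathbb R^m$ be nonempty and almost convex. The primal problem is
$$(P)\qquad\inf\Big\{\sum_{i=1}^Nf_i(x_i):\ x_i\in X_i,\ \sum_{i=1}^Ng_i(x_i)\in C\Big\}.$$
It covers equations, inequalities and cone constraints. Perturbing $C$ to $C+y$ leads to the Lagrange dual
$$(D)\qquad\sup_{u\in\mathbb R^m}\Big\{\sum_{i=1}^N\inf_{x\in X_i}\big[f_i(x)-u^Tg_i(x)\big]+\inf_{s\in C}u^Ts\Big\}.$$
We denote the optimal values by $v(P)$ and $v(D)$. Weak duality, $v(D)\le v(P)$, is immediate.

**Theorem 3.2** *Suppose that all the sets $A_i=g_i(X_i)$ have diameter at most $1$, and that $A_1,\dots,A_n$ are continuum-connected, where $1\le n\le N$. Put $Z=\sum_{i\le n}\operatorname{conv}A_i$. Assume that*
$$\alpha(Z-Z)+RB\subseteq\operatorname{cl}(Z+q-C) \tag{12}$$
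*for some $\alpha>0$, $R>3+2/\alpha$ and $q\in\sum_{i>n}\operatorname{conv}A_i$, where $q=0$ if $n=N$. Then $(P)$ is feasible, $(D)$ has a solution, and*
$$0\le v(P)-v(D)\le\frac{3+2/\alpha}{R}\sum_{i=1}^N\operatorname{osc}f_i. \tag{13}$$

**Proof:** Consider the convexified value function
$$H(y)=\inf\Big\{\sum_i\int f_i\,d\mu_i:\ \mu_i\text{ a mixture on }X_i,\ \sum_i\int g_i\,d\mu_i\in\operatorname{ri}C+y\Big\}.$$
It is convex and bounded on its domain. That domain contains the convex set $Z+q-\operatorname{ri}C$, whose closure contains $RB$. Hence $0\in\operatorname{int}\operatorname{dom}H$. The objective function of $(D)$ equals $\inf_y\{H(y)-u^Ty\}=-H^*(u)$. By [8, Theorem 3.1], or [15, Theorem 23.4], we have $v(D)=H(0)$, and $(D)$ has a solution.

Fix $\theta$ with $(3+2/\alpha)/R<\theta\le1$, and let $\mu_i$ be mixtures with $y=\sum_i\int g_i\,d\mu_i\in\operatorname{ri}C$. We claim that $(P)$ has a feasible point $x$ with
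$$\sum_if_i(x_i)\le\sum_i\int f_i\,d\mu_i+\theta\sum_i\operatorname{osc}f_i. \tag{14}$$
Taking the infimum over the mixtures and over $\theta$ then gives (13).

Choose mixtures $\nu_i$, $i>n$, with $\sum_{i>n}\int g_i\,d\nu_i=q$. We apply Lemma 2.1 with the costs $f_i$ and the following data. For $i\le n$, use the map $(1-\theta)g_i$ and the mixture $\mu_i$. For $i>n$, use the map $g_i$ and the mixture $(1-\theta)\mu_i+\theta\nu_i$. This gives points $x_i^0$ with
$$\sum_if_i(x_i^0)\le\sum_i\int f_i\,d\mu_i+\theta\sum_{i>n}\operatorname{osc}f_i .$$
Put $z_i=g_i(x_i^0)$, $z=\sum_{i\le n}z_i$ and $z'=\sum_{i>n}z_i$. The lemma also gives $\|r\|_\infty\le1$ for
$$r=(1-\theta)y+\theta q-(1-\theta)z-z' .$$

Since $1<\theta R-2-2/\alpha$, Theorem 3.1 applies to the convex set $\operatorname{ri}C-q$ and the weights $c_i=\operatorname{osc}f_i$, $i\le n$. It yields $a_i\in A_i$ with
$$\sum_{i\le n}a_i+z'\in(1-\theta)y+\theta\operatorname{ri}C\subseteq C .$$
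If $i\le n$ and $a_i\ne z_i$, choose $x_i$ with $g_i(x_i)=a_i$. Otherwise keep $x_i=x_i^0$. The point $x$ is feasible, and the cost has increased by at most $\theta\sum_{i\le n}\operatorname{osc}f_i$. This proves (14). ■

No continuity of the costs was needed. By applying (14) to indicator functions, we can approximate a relaxed solution in all blocks at once.

**Corollary 3.2** *Under the assumptions of Theorem 3.2, let $(3+2/\alpha)/R<\theta\le1$, and let $\mu_i$ be mixtures with $\sum_i\int g_i\,d\mu_i\in\operatorname{ri}C$. Then there is a random feasible point $x$ of $(P)$ such that, for every $i$, the law of $x_i$ is within total variation distance $\theta$ of $\mu_i$.*

**Proof:** Consider the zero-sum game in which the maximizer chooses an index $i$ and a set $S\subseteq\operatorname{supp}\mu_i$, the minimizer chooses a feasible point $x$, and the payoff is $\mu_i(S)-\mathbf 1_S(x_i)$. Only finitely many payoff vectors occur.

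Given a mixed strategy $(\pi_{i,S})$ of the maximizer, put $f_i=-\sum_S\pi_{i,S}\mathbf 1_S$. Then $\sum_i\operatorname{osc}f_i\le1$, so by (14) some feasible point gives expected payoff at most $\theta$. The minimax theorem yields a random feasible point with $\operatorname{Prob}(x_i\in S)\ge\mu_i(S)-\theta$ for all $i$ and $S$. ■

### 3.3 Sharpness

**Example 3.1** *(The threshold and the gap have the right order.)* Let $0<\alpha\le1/8$, let $M$ be odd, and let $e_0,\dots,e_d$ be the unit vectors of $\mathbb R^{d+1}$. For each $j=1,\dots,d$, take $M$ blocks with
$$X=[-1,1],\qquad g(x)=\tfrac12\big(|x|e_0+xe_j\big),\qquad f=0 .$$
Add $n_0$ blocks with $X=[0,1]$, $g(x)=xe_0$ and $f(x)=x$. Let $C=\{be_0\}$. All ranges are path-connected and have diameter $1$. With $E=dM/2+n_0$,
$$Z=\Big\{y:\ |y_j|\le M/2\ \ (j\ge1),\ \ \sum_{j\ge1}|y_j|\le y_0\le E\Big\}.$$
Therefore (12) holds if
$$\alpha M+R\le M/2,\qquad d(\alpha M+R)+\alpha E+R\le b\le(1-\alpha)E-R. \tag{15}$$

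If $M$ numbers in $[-1,1]$ have sum zero, then their absolute values have sum at most $M-1$, because one of the two signs occurs at most $(M-1)/2$ times. So at a feasible point the blocks of the first kind contribute at most $d(M-1)/2$ to the $e_0$-component.

(a) Let $R=1/(2\alpha)-3$, which is at least $1/(8\alpha)$. Let $M$ be the largest odd integer strictly below $1/\alpha$, let $n_0=0$, and let $b=d(M-1)/2+1$. Then $\alpha M<1$ and $R\le M/2-2$, so (15) holds for large $d$. Nevertheless the problem is infeasible. In particular, no value of $R$ suffices if the term $\alpha(Z-Z)$ is omitted.

(b) Let $R>3+2/\alpha$. Choose $M$ with $4R\le M<4R+2$, and put $n_0=\lceil\alpha dM\rceil$ and $b=dM/2$. Then $\alpha M+R\le3M/8$, and $E/(dM)\to1/2+\alpha$ as $d\to\infty$. Since
$$\tfrac38+\alpha\big(\tfrac12+\alpha\big)<\tfrac12<(1-\alpha)\big(\tfrac12+\alpha\big),$$
condition (15) holds for large $d$. The convexified blocks of the first kind reach $be_0$ at no cost, so $v(D)=0$. On the other hand, $v(P)\ge d/2$. Thus, for large $d$,
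$$v(P)-v(D)\ge\frac{n_0}{9\alpha R}=\frac1{9\alpha R}\sum_i\operatorname{osc}f_i .$$

**Example 3.2** *(The $\ell_1$-diameter cannot be replaced by the $\ell_s$-diameter for $s>1$.)* Take $m-1$ polygonal lines, each contained in the cube $\frac12m^{-1/s}B$ and passing through all its vertices. They have $\ell_s$-diameter $1$, and $Z=\frac12(m-1)m^{-1/s}B$. Their sum has measure zero, so it misses some point $p\in\frac14Z$. Yet (3) holds for $C=\{p\}$, $\alpha=1/4$ and $R=\frac18(m-1)m^{-1/s}$, and this value tends to infinity with $m$.

## 4 Applications: sparse equations, spherical designs and almost convex value functions

### 4.1 Sparse systems of nonlinear equations

For $E\subseteq\{1,\dots,m\}$, let $B_E$ be the set of vectors in $B$ that vanish outside $E$.

**Theorem 4.1** *Let $C=\{0\}$ and $0<\delta\le1$. Suppose that every set $g_i(X_i)$ is continuum-connected and satisfies*
$$\delta B_{E_i}\subseteq\operatorname{conv}g_i(X_i)\subseteq B_{E_i},\qquad|E_i|\le k .$$
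*Suppose also that every index $j$ belongs to at least $\Delta$ of the sets $E_i$, where $\Delta>44k/\delta^2$. Then the system $\sum_ig_i(x_i)=0$ has a solution, and for all bounded costs*
$$v(P)-v(D)\le\frac{44k}{\delta^2\Delta}\sum_i\operatorname{osc}f_i .$$

**Proof:** The box $Q=\sum_iB_{E_i}$ contains $\Delta B$. The set $Z=\sum_i\operatorname{conv}g_i(X_i)$ satisfies $\delta Q\subseteq Z\subseteq Q$. Hence
$$\tfrac\delta4(Z-Z)+\tfrac{\delta\Delta}2B\subseteq\delta Q\subseteq Z .$$
After division by $2k$, the ranges have diameter at most $1$, and (12) holds with $\alpha=\delta/4$ and $R=\delta\Delta/(4k)$. Since $(3+2/\alpha)/R\le44k/(\delta^2\Delta)<1$, Theorem 3.2 applies. ■

For $k=2$, the constraints are balance equations at the vertices of a graph, and each edge may carry its own planar curve. A minimum degree above $88/\delta^2$ guarantees exact balance at every vertex, however large the graph is.

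Solvability extends to infinite systems if the ranges are compact and each equation involves finitely many blocks. Indeed, Theorem 4.1 applies to every finite set of equations, and Tychonoff's theorem gives a common solution.

### 4.2 Spherical designs with nodes in prescribed cells

Let $\mu$ be the normalized surface measure on the sphere $S^d$, and let $\Pi_t$ be the space of polynomials of degree at most $t$ on $S^d$. Points $x_1,\dots,x_N$ form a *$t$-design* if $\sum_ip(x_i)=N\int p\,d\mu$ for all $p\in\Pi_t$.

Designs of the optimal order $t^d$ were conjectured by Korevaar and Meyers, and their existence was proved in [6]. In [7] the nodes are placed in the cells of a partition into geodesically convex sets. Theorem 3.1 yields the optimal order for cells that are merely connected.

**Theorem 4.2** *For $d\ge1$ and $\Lambda>0$ there is a constant $c(d,\Lambda)$ with the following property. Let $t\ge1$ and $N\ge c(d,\Lambda)t^d$. Let $X_1,\dots,X_N$ be closed connected sets covering $S^d$, each of measure $1/N$ and of geodesic diameter at most $\Lambda N^{-1/d}$. Then there is a $t$-design with $x_i\in X_i$ for every $i$.*

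**Proof:** Let $\mathcal D$ be the set of operators $x_j\partial_k-x_k\partial_j$, $j<k$. They preserve $\Pi_t$, and the spherical gradient satisfies $|\nabla p|^2=\sum_{D\in\mathcal D}(Dp)^2$. For $q\in\Pi_t$, let $q^*(x)$ be the maximum of $|q|$ on the cap of radius $1/t$ about $x$. We use the standard Bernstein and maximal inequalities ([9, Chapters 4 and 5])
$$|\nabla q|\le t\max|q|,\qquad\int|Dq|\,d\mu\le c_d\,t\int|q|\,d\mu,\qquad\int q^*\,d\mu\le c_d\int|q|\,d\mu. \tag{16}$$

Put $\rho=\Lambda N^{-1/d}$. By increasing $c(d,\Lambda)$ we can make $\rho t$ as small as needed; in particular, we assume $\rho t\le1/2$. Fix $b_i\in X_i$ and write $V(p)=\int|\nabla p|\,d\mu$. The constants $k_1,k_2$ below depend only on $d$.

*Step 1: the sets $A_i$ and $C$.* Let $Y$ be a maximal $1/(2t)$-separated subset of $S^d$. By the first inequality in (16), $\max|q|\le2\max_Y|q|$ for $q\in\Pi_t$. Define a linear map $W:\Pi_t\to\mathbb R^m$, where $m=|\mathcal D||Y|$, by
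$$Wp=4(d+1)\rho\,\big(Dp(y)\big)_{D\in\mathcal D,\,y\in Y}.$$
Then
$$|p(x)-p(b_i)|\le\tfrac12\|Wp\|_\infty\quad(x\in X_i),\qquad\|Wp\|_1\le k_1\rho\,t^dV(p). \tag{17}$$
The second estimate follows by integrating $(Dp)^*$ over the disjoint open caps of radius $1/(4t)$ about the points of $Y$.

Let $A_i$ consist of all $a\in\mathbb R^m$ with $\|a\|_1\le1/2$ for which there is $x\in X_i$ such that
$$(Wp)^Ta=p(x)-p(b_i)\qquad\forall\,p\in\Pi_t .$$
The set $A_i$ is compact and has diameter at most $1$. By (17) and the Hahn–Banach theorem, every $x\in X_i$ occurs. So the adjoint of $W$ maps $A_i$ onto a continuous image of $X_i$, which is connected. The fibers of this map are convex, and hence the compact set $A_i$ is connected. Put
$$C=\Big\{s\in\mathbb R^m:\ (Wp)^Ts=N\int p\,d\mu-\sum_ip(b_i)\quad\forall\,p\in\Pi_t\Big\}.$$
This affine set is nonempty, because $\ker W$ consists of the constants. A choice of $a_i\in A_i$ with $\sum_ia_i\in C$ gives the required design.

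*Step 2: the margin.* We verify (5). If $u$ is not in the range of $W$, its left side is $+\infty$. If $u=Wp$, then $w_i(u)=\operatorname{osc}_{X_i}p$, and the left side equals $\sum_i\omega_i$, where
$$\omega_i=\max_{X_i}p-N\int_{X_i}p\,d\mu .$$
Let $\Gamma_i\supseteq X_i$ be the closed cap of radius $\rho$ about $b_i$, and put
$$M_i=\max_{\Gamma_i}|\nabla p|,\qquad L_i=\max_{\Gamma_i}\sum_{D,D'\in\mathcal D}|DD'p| .$$
Since $2\rho\le1/t$, we have $L_i\le\sum_{D,D'}(DD'p)^*(x)$ for every $x\in X_i$. The cells overlap only in null sets, so integration and (16) give
$$NV(p)\le\sum_iM_i,\qquad\sum_iL_i\le k_2\,tNV(p). \tag{18}$$

Differentiation along a unit-speed great circle is a combination of the operators in $\mathcal D$ with constant coefficients of modulus at most $1$. Let $\ell_i$ be the first-order Taylor polynomial of $p$ in normal coordinates at $b_i$. It follows that
$$|p-\ell_i|\le\tfrac12\rho^2L_i\ \text{ on }\Gamma_i,\qquad|\nabla p(b_i)|\ge M_i-\rho L_i .$$
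There is $\delta=\delta(d,\Lambda)\in(0,1]$ such that every slab of width $\delta\rho$ in these coordinates meets $\Gamma_i$ in measure at most $1/(2N)$. Hence $\ell_i\le\max_{X_i}\ell_i-\delta\rho|\nabla p(b_i)|$ on at least half of $X_i$. Therefore
$$\omega_i\ge\tfrac\delta2\rho|\nabla p(b_i)|-\rho^2L_i\ge\tfrac\delta2\rho M_i-2\rho^2L_i .$$
We may assume $2k_2\rho t\le\delta/4$. Using (17), (18) and $w_i(u)\le2\rho M_i$, we obtain
$$\sum_i\omega_i\ge\frac\delta4\rho\sum_iM_i\ge\frac\delta{16}\sum_iw_i(u)+\frac{\delta N}{8k_1t^d}\|u\|_1 .$$
So (5) holds with $\alpha=\delta/16$ and $R=\delta N/(8k_1t^d)$. For large $c(d,\Lambda)$ we have $R>2+2/\alpha$, and Theorem 3.1 applies with $\theta=1$ and $r=0$. ■

### 4.3 Almost convex value functions

We finally return to the setting of [8]. Here $m$ is fixed, and the feasibility part of the next statement goes back to Seymour and Zaslavsky [16].

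**Corollary 4.1** *Let $f:X\to\mathbb R$ be bounded, and let $g:X\to\mathbb R^m$ have bounded, continuum-connected range. Put*
$$h_N(y)=\inf\Big\{\frac1N\sum_{i=1}^Nf(x_i):\ \frac1N\sum_{i=1}^Ng(x_i)=y\Big\},\qquad h=\inf_Nh_N .$$
*Then $h$ has an almost convex epigraph.*

**Proof:** The case of constant $g$ is trivial. Otherwise, after restricting to the affine hull and scaling, we may assume that $Q=\operatorname{conv}g(X)$ has interior points and diameter at most $1$. Let $H(y)$ be the infimum of $\int f\,d\mu$ over all mixtures with $\int g\,d\mu=y$. Then $H$ is convex and $H\le h$.

For $y\in\operatorname{int}Q$, choose $\alpha,\varepsilon>0$ with $y+\alpha(Q-Q)+\varepsilon B\subseteq Q$. For $N$ identical blocks and $C=\{Ny\}$, condition (12) holds with $R=\varepsilon N$, and $v(D)=NH(y)$. Theorem 3.2 gives $h_N(y)\le H(y)+O(1/N)$ as $N\to\infty$. Thus $h=H$ on $\operatorname{int}Q$, and $\operatorname{ri}\operatorname{epi}H\subseteq\operatorname{epi}h\subseteq\operatorname{epi}H$. ■

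The strong duality theorem [8, Theorem 3.1] therefore applies to $h$, even when $f$ and $g$ are continuous and nonconvex.

The function $h$ need not be convex. Let $f=0$, and let $g(X)$ consist of three closed sides of the unit square. The domain of $h$ contains these sides and the open square. On the fourth side it contains only the averages of the two endpoints, which are the rational points. So $h$ is the indicator function of the set in [8, Example 2.1].

## References

[1] Aubin, J.-P., Ekeland, I. (1976): *Estimates of the duality gap in nonconvex optimization*, Mathematics of Operations Research 1 (3), pp. 225–245.

[2] Banakh, T., Jabłońska, E., Jabłoński, W. (2018): *The continuity of additive and convex functions, which are upper bounded on non-flat continua in $\mathbb R^n$*, arXiv:1805.01997.

[3] Bárány, I., Grinberg, V. S. (1981): *On some combinatorial questions in finite-dimensional spaces*, Linear Algebra and its Applications 41, pp. 1–9.

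[4] Beck, J., Fiala, T. (1981): *"Integer-making" theorems*, Discrete Applied Mathematics 3 (1), pp. 1–8.

[5] Bi, Y., Tang, A. (2016): *Refined Shapley–Folkman lemma and its application in duality gap estimation*, arXiv:1610.05416.

[6] Bondarenko, A., Radchenko, D., Viazovska, M. (2013): *Optimal asymptotic bounds for spherical designs*, Annals of Mathematics 178 (2), pp. 443–452.

[7] Bondarenko, A., Radchenko, D., Viazovska, M. (2015): *Well-separated spherical designs*, Constructive Approximation 41 (1), pp. 93–112.

[8] Boţ, R. I., Kassay, G., Wanka, G. (2008): *Duality for almost convex optimization problems via the perturbation approach*, Journal of Global Optimization 42 (3), pp. 385–399.

[9] Dai, F., Xu, Y. (2013): *Approximation theory and harmonic analysis on spheres and balls*, Springer, New York.

[10] Dey, S. S., Xu, J. (2026): *Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley–Folkman perspective*, arXiv:2601.19003.

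[11] Dubois-Taine, B., d'Aspremont, A. (2024): *Frank–Wolfe meets Shapley–Folkman: a systematic approach for solving nonconvex separable problems with linear constraints*, arXiv:2406.18282.

[12] Kane, D. M. (2015): *Small designs for path-connected spaces and path-connected homogeneous spaces*, Transactions of the American Mathematical Society 367 (9), pp. 6387–6414.

[13] Karp, R. M., Leighton, F. T., Rivest, R. L., Thompson, C. D., Vazirani, U. V., Vazirani, V. V. (1987): *Global wire routing in two-dimensional arrays*, Algorithmica 2, pp. 113–129.

[14] Kerdreux, T., Colin, I., d'Aspremont, A. (2017): *An approximate Shapley–Folkman theorem*, arXiv:1712.08559.

[15] Rockafellar, R. T. (1970): *Convex analysis*, Princeton University Press, Princeton.

[16] Seymour, P. D., Zaslavsky, T. (1984): *Averaging sets: a generalization of mean values and spherical designs*, Advances in Mathematics 52 (3), pp. 213–240.

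[17] Starr, R. M. (1969): *Quasi-equilibria in markets with non-convex preferences*, Econometrica 37 (1), pp. 25–38.

[18] Udell, M., Boyd, S. (2016): *Bounding duality gap for separable problems with linear constraints*, Computational Optimization and Applications 64 (2), pp. 355–378.

[19] Vujanic, R., Mohajerin Esfahani, P., Goulart, P. J., Mariéthoz, S., Morari, M. (2016): *A decomposition method for large scale MILPs, with performance guarantees and a power system application*, Automatica 67, pp. 144–156.
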